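# Neuron groups in binarized neural network verification: how many neurons must be convexified together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer programs for verifying binarized neural networks have been strengthened by convexifying single neurons, and then neuron pairs. We determine how large the groups must be for the linear relaxation to prove robustness. Consider a fixed number $s$ of hidden layers, widths at most $n$, and perturbations of at most $r$ input bits. Assume a margin $\epsilon$: the correct class keeps a normalized lead of $\epsilon$ even if a fraction $\epsilon$ of every hidden layer but the last is faulty. If each group is convexified over the binary points left by the groups of the preceding layer, then groups of size

$$O\left(\frac{r\log n}{\epsilon^{2}}\left\lceil\frac{\log n}{\log(\epsilon^{-1}\log n)}\right\rceil^{s-1}\right)$$

certify every such instance. This order is also necessary when $r$ and $1/\epsilon$ exceed a constant and $r/\epsilon^2\le n^\theta$ for a fixed $\theta<1$. We then study groups convexified over the whole cube. For $s\ge2$ random hidden layers of width $n$, an output lead proportional to $n$, and $r\le n/\mathrm{polylog}(n)$, the size needed is $n(r/n)^{2^{2-s}}$ up to logarithmic factors.

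**Keywords:** Multi-neuron convexification · Cutting-plane · Robustness verification

## 1 Introduction

The robustness of a binarized neural network (BNN) can be decided by an integer linear program, whose tractability depends on the strength of its relaxation. Han and Gómez [7] described the convex hull associated with one neuron. Lubczyk and Neto [10] treated neuron pairs, observed better bounds, and proposed to study larger groups. This raises the question of where the progression ends: how many neurons must be taken together before the relaxation proves that a robust network is robust?

We study two relaxations built from all groups of $k$ neurons in a layer. The *plain* relaxation convexifies each group over the whole cube, as in [7,10]. The *propagated* relaxation convexifies it only over the binary points that the groups of the preceding layer have not excluded, in the spirit of Kim and Luedtke [9]. For a fixed number $s$ of hidden layers, our contributions are

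- an upper bound on the group size with which the propagated relaxation certifies every instance of margin $\epsilon$, and a matching lower bound in the range given in the abstract (Theorem 1). For a small constant margin, the order is $r\log n\,(\log n/\log\log n)^{s-1}$;
- the group sizes needed by both relaxations, up to logarithmic factors, for $s\geq2$ random hidden layers with a linear output lead and $r\le n/\mathrm{polylog}(n)$ (Theorem 2). They are $r$ for the propagated relaxation and $n(r/n)^{2^{2-s}}$ for the plain one.

For example, with three random hidden layers, the plain relaxation needs groups of about $\sqrt n$ neurons to certify a single bit. Polylogarithmic groups suffice after propagation. These results concern the strength of the relaxations, and we make no claim on the time needed to solve them.

Section 2 defines the problem and the relaxations and reviews earlier work. Section 3 treats arbitrary networks and Section 4 treats random ones. Section 5 concludes.

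## 2 Robustness verification with neuron groups

### 2.1 Networks and notation

Let $\mathbb B=\{-1,1\}$ and $[m]=\{1,\dots,m\}$. We write $d_H$ for the Hamming distance and $\log$ for the logarithm in base 2. The map $\sigma$ applies the sign function entrywise, with $\operatorname{sign}(0)=1$.

We use the model of [10]. A BNN has $n_0$ inputs and $s$ hidden layers of widths $n_1,\dots,n_s$. Layer $\ell$ computes

$$f_\ell(u)=\sigma(W^\ell u),\qquad W^\ell\in\mathbb B^{n_\ell\times n_{\ell-1}}.$$

The output layer is linear, with one row of weights in $\mathbb B^{n_s}$ for each class.

### 2.2 The verification problem and its relaxations

An *instance* consists of a BNN, an input $z\in\mathbb B^{n_0}$, an integer radius $r\geq1$ and a target class. Let $\Omega=\{u\in\mathbb B^{n_0}: d_H(u,z)\le r\}$. Let $\alpha\in\{0,\pm2\}^{n_s}$ be the output row of the target class minus that of the class of $z$. The instance is *robust* if

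$$\max\{\alpha^\top y^s:\ y^0\in\Omega,\ y^\ell=f_\ell(y^{\ell-1})\ \ \forall\ell\in[s]\}<0.\tag{1}$$

We measure the room left in (1) by a Hamming version of the all-layer margin of Wei and Ma [17].

**Definition 1.** Let $0<\epsilon\le1$. A sequence of binary vectors $u^0,\dots,u^{s-1}$ is *$\epsilon$-faulty* if $u^0\in\Omega$ and $d_H(u^\ell,f_\ell(u^{\ell-1}))\le\epsilon n_\ell$ for all $\ell\in[s-1]$. The instance has *margin $\epsilon$* if $\alpha^\top f_s(u^{s-1})\le-\epsilon n_s$ for every such sequence.

For $s=1$ this is the normalized output margin. Every robust instance with widths at most $n$ has margin $1/(n+1)$.

Given domains $X_\ell\subseteq\mathbb B^{n_\ell}$ and a group size $k$, consider the linear program

$$\max\ \alpha^\top y^s\tag{2a}$$

$$\text{s.t. } y^0\in\operatorname{conv}(\Omega),\tag{2b}$$

$$(y^{\ell-1},y^\ell_J)\in\operatorname{conv}\{(u,f_\ell(u)_J):u\in X_{\ell-1}\}\quad\forall\ell\in[s],\ J\subseteq[n_\ell],\ |J|\le k.\tag{2c}$$

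It *certifies* the instance if its value is negative.

The **plain relaxation** takes $X_\ell=\mathbb B^{n_\ell}$. Its constraints (2c) are the polytopes of [7] for $k=1$, and those of [10] for $k=2$.

For $V\subseteq\mathbb B^m$, define

$$\operatorname{cl}_k(V)=\{v\in\mathbb B^m:\ \text{for every }J\text{ with }|J|\le k\text{, some }u\in V\text{ has }u_J=v_J\}.$$

These are the binary points satisfying all inequalities in at most $k$ variables that are valid for $V$. The **propagated relaxation** takes

$$X_0=\Omega,\qquad X_\ell=\operatorname{cl}_k(f_\ell(X_{\ell-1})).$$

Both programs relax (1), and both become stronger as $k$ grows. The propagated relaxation is at least as strong as the plain one.

### 2.3 Related work

Lubczyk and Neto [10] give an extended formulation, facets and a separation procedure for neuron pairs. Kim and Luedtke [9] derive fixings and two-variable inequalities for a layer from an outer approximation of the preceding one. Our domains $X_\ell$ result from carrying out such a derivation exhaustively with $k$ variables.

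For ReLU networks, the limits of single-neuron relaxations [14] motivated multi-neuron methods [12,15]. Mao, Zhang and Vechev [11] show that these remain incomplete even when entire layers are convexified. The propagated relaxation avoids that obstruction because its domains consist of binary points only. To our knowledge, no earlier work determines the group size needed for BNNs, or its dependence on depth.

The closest polyhedral result is due to Dey, Molinaro and Wang [4]. They bound the error of approximating a polytope by sparse inequalities in terms of its number of vertices, and give lower bounds for random 0/1 polytopes. Proposition 2 below, and hence our upper bound for $s=1$, is a variant of their argument. Proposition 1 combines Occam's razor [2] with the minimax argument behind boosting [6]. Our constructions borrow hashing by residues [5], signed hashing [3], and the bound used to beat a random assignment [8]. Standard facts on majority and on concentration can be found in [13,16].

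## 3 The group size needed for arbitrary networks

Let $K_s(n,r,\epsilon)$ be the least $k$ for which the propagated relaxation certifies every instance with $s$ hidden layers, widths $n_0,\dots,n_s\le n$, radius $r$ and margin $\epsilon$. For $n\ge4$, put

$$\Lambda=\left\lceil\frac{\log n}{\log(\epsilon^{-1}\log n)}\right\rceil,\qquad \Phi=\frac{r\log n}{\epsilon^2}\,\Lambda^{s-1}.$$

**Theorem 1.** *The following properties hold.*

*(i) For all $s,r\geq1$, $n\ge4$ and $0<\epsilon\le1$, we have $K_s(n,r,\epsilon)\le\lceil4^{s+1}\Phi\rceil$.*

*(ii) For every $s\ge1$ and $\theta\in(0,1)$ there is $c>0$ such that $K_s(n,r,\epsilon)\ge c\,\Phi$ whenever $r\ge1/c$, $\epsilon\le c$ and $r/\epsilon^2\le n^\theta$.*

The proof follows the size of the domains. Each closure multiplies a bound on $\log|X_\ell|$ by $O(\Lambda)$, and the last layer needs groups of size $O(\epsilon^{-2}\log|X_{s-1}|)$. We prove this in §3.1. In §3.2–3.4 we build a network on which all these losses occur together.

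### 3.1 The upper bound

**Proposition 1.** *Let $\emptyset\neq V\subseteq\mathbb B^m$ satisfy $\log|V|\le d$, where $0<d\le k$, and put $\eta=d/k$. Every point of $\operatorname{cl}_k(V)$ is within Hamming distance $\eta m$ of $V$. Moreover, $\log|\operatorname{cl}_k(V)|\le Td$ for every positive integer $T$ with $m(4\eta)^{T/2}<1$.*

*Proof.* Fix $v\in\operatorname{cl}_k(V)$ and a probability distribution on $[m]$. Suppose that every $u\in V$ differs from $v$ on a set of probability greater than $\eta$. Draw $k$ independent indices. The expected number of $u\in V$ agreeing with $v$ on all of them is at most $2^de^{-\eta k}<1$. For some draw there is then no such $u$, a contradiction.

By the minimax theorem, there is therefore a random $u\in V$ with $\Pr(u_j\ne v_j)\le\eta$ for every $j$. Summing over $j$ gives the first assertion.

Now take $T$ independent copies of $u$. At a given coordinate, at least half of them differ from $v$ with probability at most $2^T\eta^{T/2}<1/m$. Hence $v$ is the coordinatewise strict majority of some $T$ points of $V$. There are at most $|V|^T$ such majorities. □

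**Proposition 2.** *Let $V\subseteq\mathbb B^m$ and $\alpha\in[-2,2]^m$. If $y_J\in\operatorname{conv}\{u_J:u\in V\}$ whenever $|J|\le k$, then*

$$\alpha^\top y\le\max_{u\in V}\alpha^\top u+m\sqrt{8\ln|V|/k}.$$

*Proof.* Draw $j_1,\dots,j_k$ independently and uniformly from $[m]$. By assumption,

$$\frac1k\sum_{i}\alpha_{j_i}y_{j_i}\le\max_{u\in V}\frac1k\sum_i\alpha_{j_i}u_{j_i}.$$

The left side has mean $\alpha^\top y/m$. Each average on the right has mean $\alpha^\top u/m$ and is sub-Gaussian with variance proxy $4/k$. The expected maximum of the $|V|$ centered averages is thus at most $\sqrt{8\ln|V|/k}$. □

*Proof of Theorem 1(i).* Put $T=4\Lambda$ and $d_\ell=2rT^\ell\log n$. Let $k\ge4^{s+1}\Phi=8d_{s-1}/\epsilon^2$. We show by induction on $\ell\le s-1$ that $\log|X_\ell|\le d_\ell$. For $\ell=0$ this follows from $|\Omega|\le(n+1)^r$.

For $\ell\in[s-1]$, apply Proposition 1 to $f_\ell(X_{\ell-1})$, with $\eta=d_{\ell-1}/k\le\epsilon^2/(8T)$. Writing $x=\epsilon^{-1}\log n\geq2$, we have

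$$\frac1{4\eta}\ge\frac{8\Lambda}{\epsilon}\ge\frac{8x}{\log x}>\sqrt x.$$

Thus $(4\eta)^{T/2}<x^{-\Lambda}\le1/n$, which gives $\log|X_\ell|\le Td_{\ell-1}=d_\ell$.

The same proposition puts every point of $X_\ell$ within distance $\epsilon n_\ell$ of $f_\ell(X_{\ell-1})$. So every $u\in X_{s-1}$ ends an $\epsilon$-faulty sequence, and $\alpha^\top f_s(u)\le-\epsilon n_s$. By Proposition 2 with $V=f_s(X_{s-1})$, the value of (2) is at most $-\epsilon n_s+\epsilon n_s\sqrt{\ln2}<0$. □

This proof does not use the form of the maps $f_\ell$. It therefore also covers hidden layers with real weights and biases, provided that their outputs are binary.

### 3.2 Layers that enlarge the domain

We first show how to obtain zero weights and a threshold within the model. A *gate* on $\{0,1\}^N$ is given by a vector $w\in\{0,\pm1\}^N$. It outputs $-1$ if $w^\top x\ge1$, and $1$ otherwise.

Encode $x\in\{0,1\}^N$ by the vector $e(x)\in\mathbb B^{8N}$ made of two copies of each $1-2x_i$, followed by $6N$ ones. To implement a gate, give the two copies the weights $(w_i,w_i)$ if $w_i\ne0$, and $(1,-1)$ otherwise. Choose the last $6N$ weights to have sum $2-2\sum_iw_i$, which is even and at most $6N$ in absolute value. The weighted sum at $e(x)$ is then $2-4w^\top x$, so this neuron computes the gate.

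An *anchor* is a neuron whose weights are all $1$. It outputs $1$ whenever at least half of its inputs are $1$, and in particular at every $e(x)$.

A family $\mathcal F$ of subsets of $[N]$ defines a layer as follows. The gate inputs are indexed by $\mathcal F$. Gate $j\in[N]$ has coefficient $1$ on the members containing $j$ and $0$ on the others. The layer consists of two copies of each gate and $6N$ anchors. It maps the encoding of a subfamily to the encoding of its union.

**Proposition 3.** *Let $q,a,D,L,N,P$ be positive integers with $N\le Lq$ and $P\ge D\log L+2$. There is a family $\mathcal F$ of at most $NLP^{2a}+1$ subsets of $[N]$, containing $[N]$ and all singletons, with the following property. Whenever $S\subseteq J\subseteq[N]$, $|S|\le aq$ and $|J|\le Dq$, some union of at most $3q$ members of $\mathcal F$ meets $J$ exactly in $S$.*

*Proof.* Take $[N]$ and every intersection of an interval of at most $L$ elements with a union of $a$ residue classes of moduli at most $P$, repetitions being allowed. This family contains the singletons and obeys the size bound.

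Cut $[N]$ after every $L$-th integer, every $a$-th element of $S$ and every $D$-th element of $J$. This gives at most $3q$ intervals. Each has at most $L$ elements, of which at most $a$ lie in $S$ and at most $D$ lie in $J$.

Let $I$ be one of these intervals and let $j\in I\cap S$. The product of the numbers $|j-j'|$ over $j'\in(I\cap J)\setminus\{j\}$ is at most $L^D<2^{P-1}$. By the classical bound $\operatorname{lcm}(1,\dots,P)\ge2^{P-1}$, some modulus at most $P$ divides none of them. The class of $j$ for this modulus meets $I\cap J$ only in $j$.

So if $I$ meets $S$, one member of $\mathcal F$ meets $J$ exactly in $I\cap S$. The union of these members has the required property. □

### 3.3 The last hidden layer

The groups of the last layer share the vector $y^{s-1}$ in (2c). We therefore need to bias any $k$ outputs while keeping the mean of the input fixed. For odd $t$, put

$$m_t=2^{-(t+1)}\binom{t+1}{(t+1)/2}.$$

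The majority of $t+2$ uniform signs has mean zero, and its correlation with their product is $\pm m_t$. Conditionally on the product being $\pi$, its mean is thus $\pm m_t\pi$, with a sign depending only on $t$.

**Proposition 4.** *Let $b,p,t,M,k$ be positive integers with $t$ odd, $bt\ge2\lceil\log(M+1)\rceil$ and $2^b\ge\log(4M)$. Put*

$$N=(2p+t)4^b,\qquad\Delta=\left\lceil\frac{16k}{pb}\right\rceil,\qquad\delta=\frac{m_t}{\sqrt{12\Delta}}.$$

*There are gates $g_1,\dots,g_M$ on $\{0,1\}^N$ with the following property. For every $J\subseteq[M]$ with $|J|\le k$ and every $\tau\in[-\delta,\delta]^J$, some random vector $x\in\{0,1\}^N$ with exactly $2p+t$ ones satisfies*

$$\mathbb E\,x_i=4^{-b}\quad\forall i\in[N],\qquad\mathbb E\,g_j(x)=\tau_j\quad\forall j\in J.$$

*Proof.* Let $G=\mathbb F_2^b$, and call the elements of $[p]\times[b]$ *cells*.

*Step 1: hash maps.* There are maps $h_\omega$ from $[M]$ to the cells, indexed by $\omega\in G$, such that

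$$2^{-b}\sum_{\omega\in G}\ \sum_{\text{cells }o}\min\{\Delta,|I\cap h_\omega^{-1}(o)|\}\ge\frac{|I|}2\qquad\text{whenever }|I|\le k.\tag{3}$$

To see this, choose all values independently and uniformly. For each $\omega$, place the elements of $I$ one at a time. An element lands in a cell already holding at least $\Delta$ elements with conditional probability at most $k/(\Delta pb)\le1/16$.

If (3) fails, this happens in more than half of the $|I|2^b$ placements. That event has probability at most $2^{|I|2^b}16^{-|I|2^b/2}\le(4M)^{-|I|}$. The sum over nonempty sets $I$ is less than one.

*Step 2: the gates.* By the assumption on $bt$, there are vectors $\xi_j=(\xi_{j1},\dots,\xi_{jt})\in G^t$, $j\in[M]$, every at most four of which are linearly independent. They are the columns of a BCH parity-check matrix [1].

Divide the $N$ coordinates into $p$ *left* blocks, $p$ *right* blocks and $t$ *sign* blocks, each indexed by $G\times\mathbb B^b$. The coefficient of gate $j$ at index $(\omega,v)$ is

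- in left or right block $i$: the entry $v_{i'}$ if $h_\omega(j)=(i,i')$ for some $i'$, and $0$ otherwise;
- in sign block $l$: the number $v_1(-1)^{\langle\omega,\xi_{jl}\rangle}$.

We only use vectors $x$ that select one index in each block, with a common $\omega$ in all left and right blocks. Gate $j$ then receives exactly $t+2$ nonzero terms, all in $\mathbb B$. It outputs minus their majority.

*Step 3: a distribution for each objective.* Fix $J$ and $\beta\in\mathbb R^J$. Draw independently and uniformly $\omega,\omega_1,\dots,\omega_t\in G$, a table $A\in\mathbb B^{p\times b}$, and a vector $\zeta\in\mathbb B^{t+2}$ whose product is prescribed. Put

$$\chi_j=\prod_{l=1}^t(-1)^{\langle\omega_l,\xi_{jl}\rangle},\qquad Z_o=\sum_{j\in J:\,h_\omega(j)=o}\beta_j\chi_j,\qquad U_o=\operatorname{sign}(Z_o).$$

The blocks select the following indices, where $\circ$ is the entrywise product.

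- Left block $i$ selects $\omega$ and row $i$ of $\zeta_{t+1}A$.
- Right block $i$ selects $\omega$ and row $i$ of $\zeta_{t+2}A\circ U$.
- Sign block $l$ selects $(\omega_l,v)$, where $v_1=\zeta_l$ and the other entries of $v$ are independent uniform signs.

The index selected by each block is uniform, so $\mathbb E\,x_i=4^{-b}$.

Condition on all draws except $\zeta$. The terms received by gate $j$ are then uniform subject to having product $U_{h_\omega(j)}\chi_j\prod_l\zeta_l$. Prescribe $\prod_l\zeta_l$ so that the conditional mean of $g_j$ is $m_tU_{h_\omega(j)}\chi_j$ for every $j$. Then

$$\mathbb E\sum_{j\in J}\beta_jg_j(x)=m_t\,\mathbb E\sum_o|Z_o|.\tag{4}$$

*Step 4: the estimate.* Fix $\omega$, and let $\beta^o$ be the restriction of $\beta$ to the indices sent to cell $o$. The signs $\chi_j$ are four-wise independent, so $\mathbb EZ_o^2=\|\beta^o\|_2^2$ and $\mathbb EZ_o^4\le3\|\beta^o\|_2^4$. Hölder's inequality gives $\mathbb E|Z_o|\ge\|\beta^o\|_2/\sqrt3$.

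Next, $\sqrt\Delta\,\|\beta^o\|_2$ is at least the sum of the $\Delta$ largest absolute entries of $\beta^o$. With $I_\lambda=\{j\in J:|\beta_j|\ge\lambda\}$, this sum equals

$$\int_0^\infty\min\{\Delta,|I_\lambda\cap h_\omega^{-1}(o)|\}\,d\lambda.$$

Sum over $o$, average over $\omega$ and apply (3). It follows that (4) is at least $\delta\|\beta\|_1$.

Finally, consider all vectors $(\mathbb Eg_j(x))_{j\in J}$ arising from distributions with the required support and mean. They form a compact convex set whose support function is at least $\delta\|\beta\|_1$. This set contains $[-\delta,\delta]^J$. □

### 3.4 The lower bound

*Proof of Theorem 1(ii).* Constants may depend on $s$ and $\theta$. Put $\gamma=(1-\theta)2^{-s-3}$ and fix an odd $t\ge5/\gamma$. Taking $c$ small, we may assume that $r\ge4t+4$, that $\epsilon\le m_t/15$, and that $n$ is large.

*Parameters.* Put

$$b=\lfloor\gamma\log n\rfloor,\quad D=\lceil18\epsilon^{-2}\log^sn\rceil,\quad P=\lceil D\log n\rceil+2,\quad a=\left\lfloor\frac b{2\log P}\right\rfloor.$$

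Since $\log P=O(\log(\epsilon^{-1}\log n))$, we have $\Lambda=O(a+1)$. Let $R_0=\lfloor r/2\rfloor$, and define $R_\ell$ for $\ell\in[s-1]$ as follows.

- Case 1: $a\ge6$. Put $q_\ell=\lfloor R_{\ell-1}/3\rfloor$ and $R_\ell=aq_\ell$. Then $R_\ell\ge(a/6)R_{\ell-1}$ and $q_\ell\ge r/18$.
- Case 2: $a<6$. Put $R_\ell=R_0$.

In both cases $c_1r\Lambda^{s-1}\le R_{s-1}\le r\log^{s-1}n$ for a constant $c_1>0$. Put

$$p=\left\lfloor\frac{R_{s-1}-t}2\right\rfloor\ge\frac{R_{s-1}}4,\qquad k=\left\lfloor\frac{m_t^2\,pb}{3456\,\epsilon^2}\right\rfloor.$$

Then $c\,\Phi\le k\le Dr/18$ for small enough $c$. Moreover $108\,\epsilon^2\lceil16k/(pb)\rceil\le m_t^2$, so the number $\delta$ of Proposition 4 is at least $3\epsilon$. It remains to build an instance of margin $\epsilon$ that groups of size $k$ do not certify.

*The first $s-1$ layers.* Put $N_{s-1}=(2p+t)4^b$. For $\ell=s-1,\dots,1$, let layer $\ell$ be defined by a family $\mathcal F_\ell$ of subsets of $[N_\ell]$, and put $N_{\ell-1}=|\mathcal F_\ell|$. In Case 1, use Proposition 3 with $q=q_\ell$ and $L=\lceil N_\ell/q_\ell\rceil$. In Case 2, use the singletons and the full set. Thus $n_\ell=8N_\ell$ for $0\le\ell<s$. Take $z=e(0)$, the all-ones vector.

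To bound the widths, put $Q=2^b\le n^\gamma$. We have $r\le N_{s-1}\le rQ^3$. If $N_\ell\le rQ^i$ for an integer $i$, then in Case 1 we have $L\le18Q^i$ and $P^{2a}\le Q$. In both cases it follows that $N_\ell\le N_{\ell-1}\le rQ^{2i+2}$. Hence

$$r\le N_\ell\le rQ^{2^{s+2}}\le n^{(1+\theta)/2}\qquad\text{for all }\ell<s.$$

These widths are at most $n$. Also $L\le n$ at each step, so $P$ meets the requirement of Proposition 3.

*The last hidden layer.* Choose even integers

$$M\in[64N_{s-1}/\epsilon^2,\ 66N_{s-1}/\epsilon^2],\qquad M'\in[2\epsilon M,\ 3\epsilon M].$$

Then $n_s=M+M'=O(n^\theta Q^3)$ is at most $n$, and the hypotheses of Proposition 4 hold. Layer $s$ consists of the $M$ gates of that proposition and $M'$ anchors.

Give $\alpha$ the value $-2$ on the anchors and independent uniform values $\pm2$ on the gates. For a fixed $u\in\mathbb B^{n_{s-1}}$, Hoeffding's inequality gives

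$$\Pr\Big(\sum_{j\le M}\alpha_jf_s(u)_j>\epsilon M\Big)\le e^{-\epsilon^2M/8}<2^{-n_{s-1}}.$$

Fix $\alpha$ so that this event occurs for no $u$. The output rows are $\alpha/2$ for the target and $-\alpha/2$ for the class of $z$.

*The margin.* At least half of the entries of any point of $\Omega$ are $1$, because $r\le N_0$. In every hidden layer but the last, three quarters of the neurons are anchors, and $\epsilon\le1/4$. By induction, at least half of the entries of each vector of an $\epsilon$-faulty sequence are $1$. The anchors of layer $s$ therefore output $1$, and

$$\alpha^\top f_s(u^{s-1})\le\epsilon M-2M'\le-\epsilon(M+M').$$

*The domains.* We claim that $e(x)\in X_\ell$ whenever $x\in\{0,1\}^{N_\ell}$ has at most $R_\ell$ ones. This holds for $\ell=0$, and it is preserved in Case 2 by using singletons.

In Case 1, any $k$ neurons of layer $\ell$ involve a set $J$ of at most $k\le Dq_\ell$ gates. Apply Proposition 3 with $S=J\cap\operatorname{supp}(x)$. We obtain a subfamily with at most $3q_\ell\le R_{\ell-1}$ members. Its encoding lies in $X_{\ell-1}$ by induction, and its image agrees with $e(x)$ on the $k$ neurons. This proves the claim.

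*A feasible point.* Extend $e$ affinely and put $y^{s-1}=e(4^{-b}\mathbf 1)$. Let $y^s$ equal $\delta\alpha_j/2$ on gate $j$ and $1$ on the anchors. Since $2p+t\le R_{s-1}$, the claim and Proposition 4 show that (2c) holds for $\ell=s$. If $s=1$, this also gives (2b).

If $s\ge2$, consider two inputs in $\Omega$: the vector $e(0)$, and the encoding of the subfamily of $\mathcal F_1$ consisting of the full set alone. At layer $s-1$ they produce $e(0)$ and $e(\mathbf 1)$. Mix their trajectories with weights $1-4^{-b}$ and $4^{-b}$. The mixture ends at $y^{s-1}$ and satisfies (2b), as well as (2c) for $\ell<s$.

The resulting point is feasible, and its value is $2\delta M-2M'\ge0$. □

## 4 The group size needed for random networks

The network of §3.4 was built for the purpose. We now show that the linear dependence on $r$ is typical for $s\ge2$, and that the plain relaxation is much weaker for $s\ge3$.

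### 4.1 Setup and results

Let all widths equal $n$, and let the entries of $W^1,\dots,W^s$ be independent uniform signs. Fix $z$, and write $z^0=z$ and $z^\ell=f_\ell(z^{\ell-1})$. The output layer may depend on these weights. We only require that it classify $z$ with a linear lead:

$$\alpha^\top z^s\le-\kappa n.\tag{5}$$

**Theorem 2.** *Fix $s\ge1$ and $\kappa>0$. There is $c>0$ with the following property. Let $1\le r\le cn$, $k\in[n]$ and $\nu=n(r/n)^{2^{2-s}}$. With probability $1-o(1)$ as $n\to\infty$, the statements below hold for all output layers satisfying (5).*

*(i) The instance has margin $c$.*

*(ii) If $k\ge\nu\log^{9s}n$, the plain relaxation certifies it.*

*(iii) If $k\le c\nu/\log n$, the plain relaxation does not certify it.*

*(iv) If $s\ge2$ and $k\le cr/\log n$, the propagated relaxation does not certify it.*

For $s=1,2,3$, the threshold $\nu$ equals $r^2/n$, $r$ and $\sqrt{rn}$ respectively. By (i) and Theorem 1(i), the propagated relaxation succeeds with $k=O(r\log^sn)$. Thus (iv) is tight up to logarithmic factors.

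Below, $C$ and $c'$ denote positive constants that may change between occurrences. Put $\nu_\ell=n(r/n)^{2^{-\ell}}$ for $\ell\ge-1$. Then $\nu_0=r$, $\nu_\ell^2=n\nu_{\ell-1}$ and $\nu=\nu_{s-2}$.

### 4.2 Certification

Fix a layer $\ell$, write $W=W^\ell$, and put $\mu_j=|(Wz^{\ell-1})_j|$. The matrix $W$ is independent of $z^{\ell-1}$. For an absolute constant $C_0$, the following hold with probability $1-o(1)$:

$$\|W\|_2\le C_0\sqrt n,\tag{6}$$

$$|\{j:\mu_j\le x\}|\le C_0x\sqrt n\qquad\forall x\ge1,\tag{7}$$

$$\sum_{j\in T}\Big|\sum_{i\in S}W_{ji}z^{\ell-1}_i\Big|\le C_0\sqrt{|S||T|(|S|+|T|)\log n}\qquad\forall S,T\subseteq[n].\tag{8}$$

Here (6) is the standard bound on the operator norm [16]. For (7), use $\Pr(\mu_j\le x)=O(x/\sqrt n)$, Chernoff's bound, and a union bound over integers $x\le n$. For (8), use Hoeffding's inequality and a union bound over the at most $(2n)^{|S|+|T|}$ choices of sets of given sizes and of signs on $T$.

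For $y^\ell\in[-1,1]^n$, put $\phi^\ell_j=(1-z^\ell_jy^\ell_j)/2$ and $\rho_\ell=\sum_j\phi^\ell_j$. For a binary vector, $\rho_\ell$ is its Hamming distance from $z^\ell$. By (5),

$$\alpha^\top y^s\le-\kappa n+4\rho_s.\tag{9}$$

*Proof of Theorem 2(i).* A neuron changes its output only if its weighted sum changes by at least $\mu_j$. Hence every binary pair with $y^\ell=f_\ell(y^{\ell-1})$ satisfies

$$\sum_j\mu_j^2\,\phi_j^\ell\le4\|W\|_2^2\sum_i\phi^{\ell-1}_i.\tag{10}$$

If $\rho_\ell\ge2C_0\sqrt n$, apply (7) with $x=\rho_\ell/(2C_0\sqrt n)$. The left side of (10) is then at least $x^2\rho_\ell/2$. With (6), we obtain in all cases

$$\rho_\ell/n\le C\big((\rho_{\ell-1}/n)^{1/3}+n^{-1/2}\big).$$

Along a $c$-faulty sequence, $\rho_0\le cn$ and the faults add at most $cn$ per layer. For small enough $c$ and large $n$, iterating $s$ times gives $\rho_s\le\kappa n/8$. Now use (9), with $c\le\kappa/2$. □

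*Remark.* Inequality (10) is linear, and the computation following it also applies to fractional points. Thus (2b), the box constraints and one inequality (10) per layer certify every radius $r\le cn$ in this model. That inequality involves the entire layer.

*Proof of Theorem 2(ii).* Take a feasible point of the plain relaxation, fix $\ell$, and write $\rho=\rho_{\ell-1}$. Let $J$ be a group of at most $k$ neurons, all with $\mu_j\ge x\geq1$. Suppose that an input at distance $R$ from $z^{\ell-1}$ changes the outputs in $T\subseteq J$. Then (8) gives

$$x|T|\le C\sqrt{\log n}\,\big(|J|\sqrt R+R\sqrt{|J|}\big).$$

Average over the distribution provided by (2c), under which $R$ has mean $\rho$. By concavity,

$$\sum_{j\in J}\phi_j^\ell\le\frac{C\sqrt{\log n}}x\big(|J|\sqrt\rho+\rho\sqrt{|J|}\big).\tag{11}$$

For $x=1,2,4,\dots$, consider the class of neurons with $x\le\mu_j<2x$. By (7), its size $m$ is at most $2C_0x\sqrt n$. If $m<\rho$, the class contributes at most $\rho\le\sqrt{n\rho}$ to $\rho_\ell$.

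Otherwise, split the class into groups of size $k$ and at most one smaller group. Then $\sum_J\sqrt{|J|}\le m/\sqrt k+\sqrt m$ and $\rho\sqrt m\le m\sqrt\rho$. By (11), the class contributes at most $C\sqrt{n\log n}\,(\sqrt\rho+\rho/\sqrt k)$.

There are $O(\log n)$ classes, and $O(\sqrt n)$ neurons with $\mu_j=0$. Therefore

$$\rho_\ell\le C\sqrt n\,\log^{3/2}n\,\big(1+\sqrt{\rho_{\ell-1}}+\rho_{\ell-1}/\sqrt k\big).\tag{12}$$

We have $\rho_0\le\nu_0$, and $1\le\nu_{\ell-1}\le\nu\le k$ for $\ell\in[s-1]$. For large $n$, induction gives $\rho_\ell\le\nu_\ell\log^{2\ell}n$ for $\ell\le s-1$. One more application of (12) yields

$$\rho_s\le n\log^{2s}n\,\big((\nu/n)^{1/4}+(\nu/k)^{1/2}\big).$$

Since $\nu/n\le\nu/k\le\log^{-9s}n$, this is $o(n)$. The objective is negative by (9). □

### 4.3 Failure of small groups

**Proposition 5.** *There is a constant $C_1$ with the following property. Let $w_1,\dots,w_n\in\mathbb B^N$ be independent and uniform, with $N\ge C_1k\log n$. With probability $1-o(1)$, for every $J$ with $|J|\le k$ and every $\tau\in\mathbb B^J$, some $v\in\mathbb B^N$ satisfies $\tau_jw_j^\top v\ge N/(4\sqrt k)$ for all $j\in J$.*

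*Proof.* For a fixed unit vector $\beta$, the norm $\|\sum_j\beta_jw_j\|_1$ is a sum of $N$ independent sub-Gaussian variables with mean in $[1/\sqrt3,1]$. It is within $N/10$ of its expectation except with probability $2e^{-c'N}$.

Take a $1/10$-net of at most $21^k$ points on each of the at most $n^k$ unit spheres supported on $k$ coordinates. A union bound and approximation by the net give, with probability $1-o(1)$,

$$\frac N3\|\beta\|_2\le\Big\|\sum_j\beta_jw_j\Big\|_1\le\frac{5N}4\|\beta\|_2$$

for all $\beta$ with at most $k$ nonzero entries.

A probability vector on $J$ has Euclidean norm at least $1/\sqrt k$. By the minimax theorem, some $v\in[-1,1]^N$ therefore satisfies $\tau_jw_j^\top v\ge N/(3\sqrt k)$ on $J$. Round its entries to $\mathbb B$ independently and without bias. With positive probability, no $w_j^\top v$ moves by more than $2\sqrt{N\ln n}$. This is at most $N/(12\sqrt k)$ when $C_1$ is large. □

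*Proof of Theorem 2(iii) and (iv).* Fix an input $\tilde z$ at distance $r$ from $z$, with trajectory $\tilde z^\ell$. Let $F_\ell$ be the set of coordinates where $z^\ell$ and $\tilde z^\ell$ differ, and put $N_\ell=|F_\ell|$.

We first bound $N_\ell$ from below. Condition on the layers before $\ell$. The two weighted sums of neuron $j$ are $A_j\pm B_j$, where $A_j$ and $B_j$ are independent sums of $n-N_{\ell-1}$ and $N_{\ell-1}$ uniform signs. The outputs differ exactly when $-|B_j|\le A_j<|B_j|$.

We have $\Pr(|B_j|\ge\sqrt{N_{\ell-1}}/2)\ge c'$. Also $\Pr(-x\le A_j<x)\ge c'\min\{1,x/\sqrt n\}$ for integers $x\ge1$. So the outputs differ with probability at least $c'\sqrt{N_{\ell-1}/n}$, independently over $j$. Chernoff's bound and induction give, with probability $1-o(1)$,

$$N_\ell\ge c'\nu_\ell\qquad\text{for }0\le\ell<s.\tag{13}$$

Put $y^\ell=(z^\ell+\tilde z^\ell)/2$ for $\ell<s$, and $y^s=0$. This point has value zero. In both relaxations it satisfies (2b), and (2c) for $\ell<s$. Only the last layer remains to be checked.

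*The plain relaxation.* Write $N=N_{s-1}$. By (13), $N\ge N^2/n\ge c'\nu$. If $k\le c\nu/\log n$ with $c$ small, then

$$N\ge C_1k\log n\qquad\text{and}\qquad N/(4\sqrt k)>2\sqrt{n\ln n}.$$

The matrix $W^s$ is independent of $y^{s-1}$. With probability $1-o(1)$, we thus have $\|W^sy^{s-1}\|_\infty\le2\sqrt{n\ln n}$, and Proposition 5 applies to the columns of $W^s$ in $F_{s-1}$.

Given a group $J$, take the vector $v$ of that proposition for $\tau=\mathbf 1$, extended by zeros outside $F_{s-1}$. The points $y^{s-1}+v$ and $y^{s-1}-v$ are binary, and their outputs on $J$ are $\mathbf 1$ and $-\mathbf 1$. Averaging them gives (2c) for $\ell=s$. This proves (iii).

*The propagated relaxation.* Let $s\ge2$ and $k\le cr/\log n$. Since $\nu\ge r$, the preceding argument applies once we know that $y^{s-1}\pm v\in X_{s-1}$. Let $H_\ell$ be the set of binary vectors agreeing with $z^\ell$ outside $F_\ell$. It suffices to show $H_\ell\subseteq X_\ell$ for all $\ell<s$. This holds for $\ell=0$ because $N_0=r$.

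Let $\ell\in[s-1]$. By (13), $N_{\ell-1}\ge c'r$. For small $c$, with probability $1-o(1)$, Proposition 5 applies to the columns of $W^\ell$ in $F_{\ell-1}$, and

$$|B_j|\le2\sqrt{N_{\ell-1}\ln n}<N_{\ell-1}/(4\sqrt k)\qquad\forall j\in[n].$$

Take $\tau\in H_\ell$ and a group $J$. Proposition 5 gives a vector $v$ supported on $F_{\ell-1}$ with $\tau_j(W^\ell v)_j>|B_j|$ on $J$. The point $u=y^{\ell-1}+v$ lies in $H_{\ell-1}$, and hence in $X_{\ell-1}$ by induction.

The weighted sum of neuron $j$ at $u$ is $A_j+(W^\ell v)_j$. For $j\in J$, it lies beyond both $A_j+B_j$ and $A_j-B_j$ in the direction $\tau_j$. One of these two numbers already has sign $\tau_j$, because $\tau\in H_\ell$. So $f_\ell(u)_J=\tau_J$. As $J$ was arbitrary, $\tau\in X_\ell$. □## 5 Conclusion

At fixed depth, and in the range of Theorem 1(ii), we determined up to a constant factor the group size that the propagated relaxation needs to certify all instances of a given margin. It is linear in the radius and polylogarithmic in the width, and each further hidden layer costs a factor $\Theta(\Lambda)$.

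In the random model, convexification over the whole cube needs polynomially large groups from three hidden layers on, even for a single bit. This suggests that tightening the domains, or using a few dense inequalities such as (10), may gain more than passing from pairs to slightly larger groups. Our lower bounds concern the linear program (2). They do not cover branching or additional inequalities spanning several layers.
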